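\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\cQ}{\mathcal{Q}_\infty}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\Sp}{\mathrm{S}_+}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\bar}{\overline}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title[Mattis interactions from one extra spin coordinate]{Parisi formula and large deviations with Mattis interactions: a proof by one extra spin coordinate}
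\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chen and Issa obtained a Parisi-type formula and a quenched large deviation principle for convex vector spin glasses with a general Mattis interaction. Their argument goes back through the proof of the Parisi formula with a random external field added. We give a short proof of both results, in the same generality, that uses only the statement of the formula without Mattis interaction. We attach to each spin one extra coordinate and pin it with a Gaussian field. Integrating out this coordinate produces exactly a smoothed version of any prescribed bounded random field, and H\"older's inequality removes the smoothing.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{Preamble}

A Mattis interaction couples the spins of a system to a quenched random pattern. The simplest spin glass with such a term has energy
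\begin{equation}\label{e.example}
E_N(\sigma)=\frac{\beta}{\sqrt N}\sum_{i,j=1}^N W_{ij}\sigma_i\sigma_j+Nm_N^2,
\qquad m_N=\frac1N\sum_{i=1}^N\chi_i\sigma_i,
\end{equation}
where $\sigma\in\{-1,1\}^N$, the $W_{ij}$ are standard Gaussians, the $\chi_i$ are uniform signs, and all of them are independent. With $\psi$ as in \eqref{e.psi} below, put
\[
\phi^*(m)=\sup_{x,p}\Big\{mx+\psi(\beta^2p;x)-\frac{\beta^2}{2}\int_0^1p(s)^2\dd s\Big\}-\frac{\beta^2}{2},
\]
where $x$ is real and $p:[0,1)\to\R_+$ is bounded, increasing and right-continuous. For this model, the results of Chen and Issa \cite{CI} read as follows.

\begin{theorem}\label{t.example}
Almost surely,
\[
\lim_{N\to\infty}-\frac1N\log\Big(2^{-N}\sum_\sigma e^{E_N(\sigma)}\Big)=f:=\inf_{m\in\R}\{\phi^*(m)-m^2\},
\]
and the law of $m_N$ under the Gibbs measure obeys a large deviation principle with rate function $m\mapsto\phi^*(m)-m^2-f$.
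\end{theorem}

Their general results, Theorems~\ref{t.free} and~\ref{t.ldp} below, allow vector spins, any bounded measurable $h(\sigma_i,\chi_i)$ in place of $\chi_i\sigma_i$, and any continuous $G(m_N)$ in place of $m_N^2$. The purpose of this note is to prove them more simply.

Without the Mattis term, the limit free energy is given by the Parisi formula. It was proved in \cite{Guerra,Talagrand}, extended to vector spins in \cite{PanVec}, and established in the form we need in \cite{CM}. Particular ferromagnetic and Mattis interactions were treated in \cite{WKChen,CCM,GKKZ}. The scheme of \cite{CI}, which we keep, is to solve the linear case $G(m)=x\cdot m$, check that the limit is differentiable in $x$, and conclude by standard large deviation theory.

The difficulty lies in the linear case. If $h$ does not depend on the pattern, the factor $e^{x\cdot h}$ can be absorbed into the law of one spin \cite[Lemma~2.1]{ChenConv}. With a pattern, this factor changes from site to site, and the formula of \cite{CM} no longer applies directly. For this reason \cite{CI} sketches a new run of its proof, with Guerra's bound, the Aizenman--Sims--Starr scheme, ultrametricity and synchronization. To reach the stated convexity assumption, one must also carry the random field through the cavity computations of \cite{CM} and the Hamilton--Jacobi bound of \cite{MourratVec}.

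We replace all of this by a reduction. We may take each $\chi_i$ to be a standard Gaussian, at the cost of changing $h$. We give spin $i$ a new real coordinate $u_i$, with weight proportional to $e^{-n(u_i-\chi_i)^2/2}$, and we replace $h(\sigma_i,\chi_i)$ by $h(\sigma_i,u_i)$. The latter is a deterministic function of the enlarged spin, so it can be absorbed. The pattern now acts only through the linear Gaussian field $n\chi_iu_i$, which the usual Parisi formula allows. It remains to send $n$ to infinity.

Writing a field as an integral over an auxiliary variable is in the spirit of the Hubbard--Stratonovich transformation. The closest reduction we know of is in \cite[Section~3]{ChenMulti}, where models with finitely many species in rational proportions are rewritten as vector models. See also \cite{BCHIM} for finitely many species without convexity. One could approach a pattern by sorting the sites into species, but the argument below needs no discretization of $h$ or of the pattern, and no control of species proportions.

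\subsection{Setting}\label{ss.setting}

The model and notation are those of \cite{CI}. For matrices or vectors, $a\cdot b$ is the entrywise scalar product and $|a|=\sqrt{a\cdot a}$. We write $\Sp^D$ for the cone of positive semidefinite $D\times D$ matrices. The set $\cQ$ consists of the bounded right-continuous paths $q:[0,1)\to\Sp^D$ whose increments lie in $\Sp^D$, and $q(1)$ denotes the left limit at $1$.

A configuration is a matrix $\sigma\in\R^{D\times N}$ with columns $\sigma_1,\dots,\sigma_N$. The reference measure $P_1$ of one spin is finite, and its support lies in the unit ball and spans $\R^D$. The centered Gaussian field $H_N$ satisfies
\[
\E[H_N(\sigma)H_N(\sigma')]=N\xi(\sigma\sigma'^{\intercal}/N),
\]
where $\xi:\R^{D\times D}\to\R$ is given by an absolutely convergent power series and
\begin{equation}\label{e.convex}
\xi\text{ is convex on }\Sp^D.
\end{equation}
We put $\theta(a)=a\cdot\nabla\xi(a)-\xi(a)$. As for any such covariance function, $\nabla\xi$ maps $\Sp^D$ to itself and preserves its order (see for instance \cite[Lemma~2.1]{BCHIM}).

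Let $\fR$ be the Ruelle probability cascade whose overlap $\alpha\wedge\alpha'$ is uniform on $[0,1]$. Given $\fR$ and $q\in\cQ$, let $w_1^q,w_2^q,\dots$ be independent centered $\R^D$-valued Gaussian processes with covariance $\E[w_i^q(\alpha)w_i^q(\alpha')^\intercal]=q(\alpha\wedge\alpha')$; see \cite[Section~4]{CM}.

The pattern $(\chi_i)_{i\geq1}$ is an i.i.d.\ sequence in $\R^L$. The pattern, the fields $(H_N)_{N\geq 1}$, and the cascade with its processes are independent, and are defined on one probability space. For a bounded measurable $h:\R^D\times\R^L\to\R^d$, set
\[
m_N=\frac1N\sum_{i=1}^Nh(\sigma_i,\chi_i).
\]
If $h$ is bounded only on the support of $P_1\otimes\mathrm{Law}(\chi_1)$, we redefine it to be zero elsewhere.

Fix $t\geq0$ and $q\in\cQ$. For a continuous $G:\R^d\to\R$, the energy and free energy are
\begin{align*}
H_N^G(\sigma,\alpha)&=NG(m_N)+\sqrt{2t}H_N(\sigma)-Nt\xi(\sigma\sigma^\intercal/N)\\
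&\qquad+\sqrt2\sum_{i=1}^Nw_i^q(\alpha)\cdot\sigma_i-q(1)\cdot\sigma\sigma^\intercal,\\
F_N^G&=-\frac1N\log\iint e^{H_N^G(\sigma,\alpha)}\dd P_1^{\otimes N}(\sigma)\dd\fR(\alpha).
\end{align*}
We write $\bar F_N^G=\E F_N^G$, and $\langle\cdot\rangle_N^G$ for the associated Gibbs measure. When $G(m)=x\cdot m$, we abbreviate $F_N^G$ to $F_N^x$.

\subsection{Main results}

For $q'\in\cQ$ and $x,m\in\R^d$, define
\begin{align}
\psi(q';x)&=-\E\log\iint e^{\sqrt2w_1^{q'}(\alpha)\cdot\tau-q'(1)\cdot\tau\tau^\intercal+x\cdot h(\tau,\chi_1)}\dd P_1(\tau)\dd\fR(\alpha),\label{e.psi}\\
\varphi(x)&=\sup_{p\in\cQ}\Big\{\psi(q+t\nabla\xi(p);x)-t\int_0^1\theta(p(s))\dd s\Big\},\label{e.phi}\\
\varphi^*(m)&=\sup_{x\in\R^d}\{x\cdot m+\varphi(x)\}.\notag
\end{align}
In \cite{CI}, $\varphi(x)$ is defined as $\lim_N\bar F_N^x$. The two definitions agree by Proposition~\ref{p.linear}. The next two statements are Theorems~1.2 and~1.4 of \cite{CI}.

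\begin{theorem}[Free energy]\label{t.free}
Assume \eqref{e.convex}, and let $G$ be continuous. Then $\bar F_N^G$ converges to
\begin{equation}\label{e.formula}
\inf_{m\in\R^d}\ \sup_{x\in\R^d,\,p\in\cQ}\Big\{\psi(q+t\nabla\xi(p);x)-t\int_0^1\theta(p(s))\dd s+m\cdot x-G(m)\Big\},
\end{equation}
and $F_N^G$ converges almost surely to the same limit.
\end{theorem}

\begin{theorem}[Large deviations]\label{t.ldp}
Assume \eqref{e.convex}. Almost surely, simultaneously for all continuous $G$, the law of $m_N$ under $\langle\cdot\rangle_N^G$ obeys a large deviation principle (LDP) at speed $N$ with rate function
\[
I^G(m)=\varphi^*(m)-G(m)+\sup_{m'\in\R^d}\{G(m')-\varphi^*(m')\}.
\]
\end{theorem}

Like \cite{CI}, we build on the Parisi formula without Mattis interaction, which we do not reprove. It involves neither $h$ nor the pattern.

\begin{theorem}[{\cite[Proposition~8.1]{CM}}]\label{t.parisi}
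For every dimension $D$ and all $P_1,\xi,t,q$ as in Section~\ref{ss.setting},
\[
\lim_{N\to\infty}\bar F_N^0=\sup_{p\in\cQ}\Big\{\psi(q+t\nabla\xi(p);0)-t\int_0^1\theta(p(s))\dd s\Big\}.
\]
\end{theorem}

In \cite{CM}, $P_1$ has mass one and $\xi(0)=0$. Multiplying $P_1$ by a constant, or adding a constant to $\xi$, shifts the two sides equally. The unit ball may also be replaced by a ball of any radius $R$, because both sides are invariant under $(\tau,\xi,q,p)\mapsto(\tau/R,\xi(R^2\,\cdot),R^2q,p/R^2)$; see \cite[Section~1.6]{CM}.

We also use a basic bound: if $P_1$ is a probability measure on the unit ball, then
\begin{equation}\label{e.apriori}
0\leq\bar F_N^0\leq\int_0^1|q(s)|\dd s+t\max_{|a|\leq1}|\xi(a)|.
\end{equation}
The first inequality is Jensen's. The second is the Lipschitz estimate in $(t,q)$ of \cite[Proposition~3.1 and Section~5]{CM}, which comes from Gaussian integration by parts.

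\subsection{Recovering concrete models}

For \eqref{e.example}, take $D=d=L=1$, $P_1$ uniform on $\{-1,1\}$, $\xi(a)=a^2$, $h(\tau,\chi)=\tau\chi$, $t=\beta^2/2$, $q=0$ and $G(m)=m^2+\beta^2/2$. Then $H_N^G=E_N$, so Theorem~\ref{t.example} follows from Theorems~\ref{t.free} and~\ref{t.ldp}. When the self-overlap is not constant, one cancels the term $-Nt\xi(\sigma\sigma^\intercal/N)$ by using the observable $(h(\tau,\chi),\tau\tau^\intercal)$ and the potential $(m,r)\mapsto G(m)+t\xi(r)$, as in \cite[Section~1.4]{CI}.

\subsection{Organization of the paper}

Section~\ref{s.linear} contains the new argument, which derives the linear case from Theorem~\ref{t.parisi}. Section~\ref{s.main} passes to almost sure limits and to general $G$.

\section{The limit free energy with a linear Mattis interaction}\label{s.linear}

For a bounded measurable $g:\R^D\times\R^L\to\R$, let
\[
\bar F_N(g)=-\frac1N\E\log\iint\exp\Big(H_N^0(\sigma,\alpha)+\sum_{i=1}^Ng(\sigma_i,\chi_i)\Big)\dd P_1^{\otimes N}(\sigma)\dd\fR(\alpha).
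\]
Let $\psi(q';g)$ be given by \eqref{e.psi} with $g$ in place of $x\cdot h$. Equivalently, it is $\bar F_1(g)$ with $(t,q)$ replaced by $(0,q')$. For $p\in\cQ$, write $q_p=q+t\nabla\xi(p)$ and
\[
\sP(p;g)=\psi(q_p;g)-t\int_0^1\theta(p(s))\dd s,
\qquad \sS(g)=\sup_{p\in\cQ}\sP(p;g).
\]

\begin{proposition}\label{p.linear}
For every bounded measurable $g$, we have $\bar F_N(g)\to\sS(g)$. In particular, $\bar F_N^x\to\varphi(x)$ for every $x\in\R^d$.
\end{proposition}

Normalizing $P_1$ shifts both sides equally. Moreover, the law of $\chi_1$, like any probability measure on $\R^L$, is the image of the standard Gaussian law under a Borel map $\R\to\R^L$ \cite[Lemma~3.22]{Kallenberg}, and we can compose $g$ with this map. Until the proposition is proved, we therefore assume that \emph{$P_1$ has mass one and the $\chi_i$ are standard real Gaussians}. We write $\mu=P_1\otimes\mathrm{Law}(\chi_1)$.

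For an integer $n\geq1$, define a smoothed field $g_n$ by
\begin{equation}\label{e.gn}
\begin{aligned}
e^{g_n(\tau,z)}&=\frac1{c_n(z)}\int_{-n}^ne^{g(\tau,u)}e^{nzu-nu^2/2}\dd u,\\
c_n(z)&=\int_{-n}^ne^{nzu-nu^2/2}\dd u.
\end{aligned}
\end{equation}
The model with field $g_n$ is a model without Mattis interaction in dimension $D+1$, as the next proof shows.

\begin{lemma}\label{l.lift}
For each $n$, we have $\lim_{N\to\infty}\bar F_N(g_n)=\sS(g_n)$.
\end{lemma}

\begin{proof}
Consider spins $(\tau,u)\in\R^D\times\R$, with the data
\begin{gather*}
\mathrm d\tilde P_1(\tau,u)=e^{g(\tau,u)+(n^2-n)u^2/2}\,\mathbf 1_{\{|u|\leq n\}}\dd P_1(\tau)\dd u,\\
\tilde\xi(\tilde a)=\xi(a),\qquad\tilde q=\diag(q,n^2/2),
\end{gather*}
where $a$ is the upper left $D\times D$ block of $\tilde a$. The measure $\tilde P_1$ is deterministic and finite, and its support is compact and spans $\R^{D+1}$. The function $\tilde\xi$ is convex on $\Sp^{D+1}$, and it is the covariance function of $(\sigma,u)\mapsto H_N(\sigma)$. So Theorem~\ref{t.parisi} applies. We compute its two sides.

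The last diagonal entry of $\tilde q$ is constant, so we may take $\sqrt2w_i^{\tilde q}(\alpha)=(\sqrt2w_i^q(\alpha),n\chi_i)$. The energy of the enlarged model is then
\[
H_N^0(\sigma,\alpha)+\sum_{i=1}^N\big(n\chi_iu_i-n^2u_i^2/2\big).
\]
By \eqref{e.gn}, the integral over $u_i$ produces the factor $c_n(\chi_i)e^{g_n(\sigma_i,\chi_i)}$. The averaged free energy of the enlarged model thus equals $\bar F_N(g_n)-\kappa$, where $\kappa=\E\log c_n(\chi_1)$. This constant is finite because $\log c_n$ is Lipschitz.

Now let $\tilde p$ be a path in dimension $D+1$, with upper left block $p$. Then
\[
\tilde\theta(\tilde p)=\theta(p),\qquad \tilde q+t\nabla\tilde\xi(\tilde p)=\diag(q_p,n^2/2).
\]
The same integration, for a single spin, shows that the functional in Theorem~\ref{t.parisi} takes the value $\sP(p;g_n)-\kappa$ at $\tilde p$. As $\tilde p$ varies, $p$ ranges over all of $\cQ$. Hence $\bar F_N(g_n)-\kappa\to\sS(g_n)-\kappa$.
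\end{proof}

Since $g$ is only measurable, $g_n$ need not converge uniformly. The following estimate makes almost everywhere convergence sufficient.

\begin{lemma}\label{l.cont}
For every $K$ there is a constant $C$ such that, for all $N$, all $\eps\in(0,1)$ and all measurable $g,g'$ with values in $[-K,K]$,
\[
|\bar F_N(g)-\bar F_N(g')|+|\sS(g)-\sS(g')|\leq C\eps+2\eps\log\int e^{|g-g'|/\eps}\dd\mu.
\]
\end{lemma}

\begin{proof}
Put $\delta=K+\log\int e^{|g-g'|/\eps}\dd\mu$, and write $g'=(1-\eps)g+\eps g''$ with $g''=g+(g'-g)/\eps$. The Gaussian average of $e^{H_N^0(\sigma,\alpha)}$ is $1$, so Jensen's inequality gives
\[
\bar F_N(g'')\geq-\log\int e^{g''}\dd\mu\geq-\delta.
\]
By H\"older's inequality, $g\mapsto\bar F_N(g)$ is concave. Therefore
\begin{equation}\label{e.holder}
\bar F_N(g)-\bar F_N(g')\leq\eps\big(\bar F_N(g)+\delta\big).
\end{equation}
Here $\bar F_N(g)\leq\bar F_N^0+K$, which is bounded by \eqref{e.apriori}. Exchanging $g$ and $g'$ settles the first term.

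For the second term, we apply \eqref{e.holder} with $N=1$ and parameters $(0,q_p)$:
\begin{equation}\label{e.holder2}
\sP(p;g)-\sP(p;g')\leq\eps\big(\psi(q_p;g)+\delta\big).
\end{equation}
By \eqref{e.convex}, we have $b\cdot\nabla\xi(a)\leq\theta(a)+\xi(b)$ for $a,b\in\Sp^D$. Since $\nabla\xi(a)\in\Sp^D$, this yields $2|\nabla\xi(a)|\leq\theta(a)+\max_{|b|\leq2}|\xi(b)|$. Together with \eqref{e.apriori}, we get
\[
2\psi(q_p;g)\leq2K+2\int_0^1|q_p(s)|\dd s\leq C_1+t\int_0^1\theta(p(s))\dd s,
\]
with $C_1$ depending only on $K,t,q,\xi$. In other words, $\psi(q_p;g)\leq C_1-\sP(p;g)$. Insert this in \eqref{e.holder2} and take the supremum over $p$ to find
\[
(1+\eps)\sS(g)\leq\sS(g')+\eps(C_1+\delta).
\]
Both $\sS(g)$ and $\sS(g')$ are within $K$ of $\sS(0)$, which lies in $[0,\infty)$ by Theorem~\ref{t.parisi} and \eqref{e.apriori}. Hence $\sS(g)-\sS(g')\leq\eps(C_1+K+\delta)$, and we again exchange $g$ and $g'$.
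\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.linear}]
By \eqref{e.gn}, $e^{g_n(\tau,z)}$ is the average of $e^{g(\tau,\cdot)}$ under the Gaussian law of mean $z$ and variance $1/n$, conditioned on $[-n,n]$. So $|g_n|\leq\sup|g|$. The probability of the conditioning event tends to $1$, and thus $g_n(\tau,z)\to g(\tau,z)$ whenever $z$ is a Lebesgue point of $e^{g(\tau,\cdot)}$. By Fubini's theorem, $g_n\to g$ almost everywhere for $\mu$. Lemmas~\ref{l.lift} and~\ref{l.cont} give
\[
\limsup_{N\to\infty}|\bar F_N(g)-\sS(g)|\leq C\eps+2\eps\log\int e^{|g-g_n|/\eps}\dd\mu.
\]
Let $n\to\infty$, using dominated convergence, and then let $\eps\to0$.
\end{proof}

We return to the general setting. That the variational formula forces differentiability was observed in \cite[Lemma~2.2]{ChenConv} and \cite[Lemma~2.2]{CI}. Here is a short form of that argument.

\begin{lemma}\label{l.diff}
The function $\varphi$ is concave and differentiable on $\R^d$.
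\end{lemma}

\begin{proof}
By Proposition~\ref{p.linear}, $\varphi$ is a finite limit of concave functions. Let $M=\sup|h|$. The second derivative of $\psi(q';\cdot)$ in a unit direction $v$ is minus an averaged Gibbs variance of $v\cdot h$, so it is at least $-M^2$. By \eqref{e.phi}, $\varphi+M^2|\cdot|^2/2$ is then a supremum of convex functions, hence convex. At each $x$, there are therefore vectors $a,b$ such that
\[
b\cdot y-M^2|y|^2/2\leq\varphi(x+y)-\varphi(x)\leq a\cdot y\qquad\text{for all }y\in\R^d.
\]
Taking $y$ small forces $a=b$, and this vector is the gradient at $x$.
\end{proof}

\section{Proofs of main results}\label{s.main}

We first record that the free energy is self-averaging. This is standard (compare \cite[Section~4]{MourratBip}). We include a proof because Gaussian concentration alone does not control the randomness of $\fR$. When $q$ is constant, as in the classical case $q=0$, only the first paragraph is needed.

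\begin{lemma}\label{l.conc}
For every $x\in\R^d$, we have $F_N^x-\bar F_N^x\to0$ almost surely.
\end{lemma}

\begin{proof}
Let $Y_N=\E[F_N^x\,|\,\fR]$. The Gaussian part of the energy has variance $O(N)$, and changing one $\chi_i$ changes $F_N^x$ by $O(1/N)$. Gaussian concentration \cite[Theorem~1.2]{PanBook} and the bounded differences inequality give $\mathbb P(|F_N^x-Y_N|\geq\eps)\leq4e^{-c\eps^2N}$ for some $c>0$. By the Borel--Cantelli lemma, it suffices to show that $Y_N-\E Y_N\to0$ almost surely. If $q$ is constant, $Y_N$ is deterministic.

Replacing $q$ by $q'$ changes $Y_N$ by at most $\sup|q-q'|$. Indeed, at fixed $\fR$, Gaussian integration by parts shows that the derivative along the segment from $q$ to $q'$ is an average of $(q'-q)(\alpha\wedge\alpha')\cdot\sigma\sigma'^\intercal/N$. Every $q\in\cQ$ is a uniform limit of step paths in $\cQ$, as one sees by discretizing $\operatorname{tr}q$. We may thus assume that $q$ is a step path, with first jump at some $\zeta\in(0,1)$.

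To compute $\Var Y_N$, we can then replace $\fR$ by a cascade with finitely many levels \cite[Section~4]{CM}, built from Poisson processes as in \cite[Section~2.3]{PanBook}. Splitting it at the first level gives
\[
e^{-NF_N^x}=\frac{\sum_jv_jA_j}{\sum_jv_jB_j}.
\]
Here $(v_j)$ is a Poisson process of intensity $\zeta v^{-1-\zeta}\dd v$, while $A_j$ and $B_j$ are the unnormalized partition function and the total weight of the $j$-th subtree. Let $\mathcal G$ be generated by $H_N$, the pattern and the Gaussian variables at the root. It is independent of the cascade weights. Given $\mathcal G$, the pairs $(A_j,B_j)$ are i.i.d.\ and independent of $(v_j)$. The scaling property of the Poisson process \cite[Theorem~2.6]{PanBook} yields
\[
\sum_jv_jA_j=\E[A_1^\zeta\,|\,\mathcal G]^{1/\zeta}\,T,\qquad
\sum_jv_jB_j=\E[B_1^\zeta]^{1/\zeta}\,T',
\]
where each of $T,T'$ has the law of $\sum_jv_j$. (The two moments are finite, since otherwise the sums would diverge.) This is a positive $\zeta$-stable law, so $\E(\log T)^2<\infty$. Thus $NF_N^x$ is the sum of $\log T'-\log T$ and a variable independent of the cascade weights, and $\Var Y_N\leq4N^{-2}\E(\log T)^2$. This bound is summable in $N$, which completes the proof.
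\end{proof}

The last step follows \cite[Section~3]{CI}. It uses two textbook facts about probability measures $\nu_N$ on $\R^d$.
\begin{itemize}
\item[(a)] \emph{G\"artner--Ellis theorem} \cite[Theorem~2.3.6]{DZ}. If $\frac1N\log\int e^{Nx\cdot m}\dd\nu_N(m)$ converges for every $x$ to a finite differentiable function $\Lambda(x)$, then $\nu_N$ obeys an LDP with good rate function $I(m)=\sup_x\{x\cdot m-\Lambda(x)\}$.
\item[(b)] \emph{Varadhan's lemma and tilting} \cite[Theorems~III.13 and~III.17]{dH}. If $\nu_N$ obeys an LDP with good rate function $I$, and $G$ is bounded and continuous, then $\frac1N\log\int e^{NG}\dd\nu_N\to\sup(G-I)$. Moreover, the probability measures proportional to $e^{NG}\dd\nu_N$ obey an LDP with rate function $I-G+\sup(G-I)$.
\end{itemize}

\begin{proof}[Proof of Theorems~\ref{t.free} and~\ref{t.ldp}]
Let $M=\sup|h|$. By Proposition~\ref{p.linear} and Lemma~\ref{l.conc}, there is an event of probability one on which $F_N^x\to\varphi(x)$ for all $x\in\mathbb Q^d$. We work on this event, which does not depend on $G$. The maps $x\mapsto F_N^x$ and $\varphi$ are $M$-Lipschitz, so the convergence holds for all $x\in\R^d$. Hence
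\[
\frac1N\log\big\langle e^{Nx\cdot m_N}\big\rangle_N^0=F_N^0-F_N^x\longrightarrow\varphi(0)-\varphi(x).
\]
By Lemma~\ref{l.diff} and (a), the law $\nu_N$ of $m_N$ under $\langle\cdot\rangle_N^0$ obeys an LDP with good rate function $I=\varphi^*-\varphi(0)$.

The measures $\nu_N$ are carried by the closed ball of radius $M$, so $I=\infty$ outside it, and we may assume that $G$ is bounded. The law of $m_N$ under $\langle\cdot\rangle_N^G$ is proportional to $e^{NG}\dd\nu_N$. So (b) gives Theorem~\ref{t.ldp}, and also
\[
F_N^G=F_N^0-\frac1N\log\int e^{NG}\dd\nu_N\longrightarrow\varphi(0)-\sup(G-I)=\inf(\varphi^*-G).
\]
By \eqref{e.phi}, this limit is \eqref{e.formula}. Finally, $|F_N^G-F_N^0|\leq\sup|G|$ and $\bar F_N^0\to\varphi(0)$, so dominated convergence gives the same limit for $\bar F_N^G$.
\end{proof}

\end{document}
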